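# The number of cuts needed for a proximity guarantee on the cardinality-constrained Boolean quadric polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

We count the linear inequalities, in the original variables, that are needed to approximate the Boolean quadric polytope with $n$ variables and cardinality $k\le n/2$ within $\ell_1$-distance $\varepsilon k^2$. Let $q=n/k$ and $\sqrt{\ln q/k}\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a small absolute constant. Then $\exp(\Omega(q^2\varepsilon^{-4}\ln^2q))$ inequalities are needed. This remains true when they are added to the semidefinite constraint and to Ben-Ameur's lift-and-project relaxation of level up to a small multiple of $\varepsilon^{-2}\ln q$. The exponent is optimal up to an additive $O(\ln n)$ and a factor polylogarithmic in $q/\varepsilon$. This factor is constant when $q$ is bounded.

Keywords: Boolean quadric polytope, cutting planes, lift-and-project, Hausdorff distance.

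## 1. Introduction

Write $1_S$ for the incidence vector of $S\subseteq[n]$, and set
$$U^n=\operatorname{conv}\{1_S1_S^t: S\subseteq[n]\},\qquad U^n_k=\operatorname{conv}\{1_S1_S^t:|S|=k\}.$$
These are the matrix forms of the Boolean quadric polytope and of its cardinality-constrained version. They lie in the space $\mathcal S^n$ of symmetric matrices. Ben-Ameur [3] measures a relaxation by its Hausdorff distance $\operatorname{dist}$ to $U_k^n$ in the norm $\|X\|_1=\sum_{i,j}|X_{ij}|$. Every point of $U^n_k$ has norm $k^2$, so the natural target is a distance of $\varepsilon k^2$.

The relaxations of [3] reach this target by using many additional variables. One may hope to reach it instead by stopping at a low level and adding well-chosen cuts. We show how many cuts this takes. Let $N(n,k,\varepsilon)$ be the least number of linear inequalities defining a polyhedron $P\subseteq \mathcal S^n$ with $P\supseteq U^n_k$ and $\operatorname{dist}(U_k^n,P)\le\varepsilon k^2$.

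Section 2 discusses earlier work, and Section 3 describes the results and the tools. Section 4 contains the proofs, and Section 5 lists what remains open.

## 2. Related work

Padberg [18] introduced the triangle, clique and cut inequalities for the Boolean quadric polytope. Boros and Hammer [4] gave classes with at least $(n/3)^{n/3}$ facets for the equivalent cut polytope. Inequalities that use a cardinality constraint, such as star and tree inequalities, are studied in [10, 17].

The level-$r$ relaxation of [3], where $2\le r\le k$, has a variable for each $r$-subset of $[n]$. We denote its projection onto $\mathcal S^n$ by $\mathcal R^n_{k,r}$. Let $\mathcal M^{k,r}$ multiply the diagonal entries of a matrix by $k/r$ and the other entries by $\frac{k(k-1)}{r(r-1)}$. Lemmas 2 and 4 of [3] state that
$$\mathcal R^n_{k,r}=\mathcal M^{k,r}(U^n_r),\qquad \mathcal R^n_{k,2}\supseteq\dots\supseteq\mathcal R^n_{k,k}=U^n_k.\tag{1}$$
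Proposition 1 there gives $\operatorname{dist}(U^n_k,\mathcal R^n_{k,r})\le2(k^2-r^2)$. A variant with the constraints $X_{ij}\le1$ is also considered. From [3], our proofs use only the definitions and (1).

Lower bounds for exact and approximate extended formulations [11, 6, 14], including the recent exponential bounds [15, 22], also apply to formulations without additional variables. For $U_k^n$, however, no such bound can exceed the number $\binom nk\le2^n$ of vertices. Superexponential numbers of facets are known for other 0/1-polytopes [2, 7], but those results concern exact descriptions. We know of no earlier lower bound on $N(n,k,\varepsilon)$, in the range of the abstract, that goes beyond extension complexity.

The closest work in spirit is on sparse cuts. Dey, Molinaro and Wang [9] bound the distance from a polytope to its sparse closure by randomly sparsifying a separating inequality. Dey, Iroume and Molinaro [8] show, for a symmetrized cardinality polytope, that even exponentially many further cuts help little. They count the orthants in which a single inequality can cut deeply. Our lower bound follows this counting scheme, which is classical in convex geometry [12]. The new ingredient is a sufficient condition for membership in the polytope (Proposition 1). Our upper bound uses vertex sampling, an idea from property testing [13, 1].

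## 3. Contributions and further notation

Throughout, $2\le k\le n/2$ and $q=n/k$. We prove that, for $\sqrt{\ln q/k}\le\varepsilon\le\varepsilon_0$,
$$\Omega\Big(\ln n+\frac{q^2\ln^2q}{\varepsilon^4}\Big)\le\ln N(n,k,\varepsilon)\le O\Big(\ln n+\frac{q^2\min\{\ln^8(q/\varepsilon),\,q^4\}}{\varepsilon^4}\Big).\tag{2}$$
The term $q^2\varepsilon^{-4}\ln^2q$ of the lower bound persists when the semidefinite constraint and $\mathcal R^n_{k,r}$ are given for free, for $r$ up to a small multiple of $\varepsilon^{-2}\ln q$.

At $\varepsilon=\sqrt{\ln q/k}\le\varepsilon_0$ we obtain $N=2^{\Theta(n^2)}$. For example, let $k$ be a large constant times $\ln n$. Lifting then describes $U^n_k$ exactly with $n^{O(\ln n)}$ variables, whereas a small constant accuracy requires $2^{\Theta(n^2)}$ cuts.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $|\cdot|_\infty$ for the largest absolute entry. The coordinate sum of a vector $x$ is $|x|$. The all-ones matrix is $J$, and $\circ$ is the entrywise product. For real $t\geq 0$, let
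$$U^m_{\le t}=\operatorname{conv}\{xx^t:x\in\{0,1\}^m,\ |x|\le t\}.$$
Implied constants are absolute unless stated otherwise. Besides Hoeffding's inequality, we use the following standard facts.

- **Efron–Stein inequality** [5]. If $y$ has independent coordinates and $y^{(v)}$ is obtained by resampling coordinate $v$, then $\operatorname{Var}f(y)\le\sum_v\mathbb E(f(y)-f(y^{(v)}))_+^2$.
- **Contraction** [5]. For independent uniform signs $\sigma_a$ and any bounded set of vectors $g$, we have $\mathbb E\sup_g\sum_a\sigma_a(g_a)_+\le\mathbb E\sup_g\sum_a\sigma_ag_a$.
- **Schur's bounds.** If $\Sigma\succeq0$, then $\|\Sigma\circ M\|\le\|M\|\max_u\Sigma_{uu}$. Also, $\|M\|$ is at most the largest $\ell_1$-norm of a row or column of $M$.
- **Random signs** [21]. A *sign matrix* is a symmetric matrix with zero diagonal and all other entries $\pm1$. The proportion of $m\times m$ sign matrices with $\|A\|\le3\sqrt m$ tends to 1 as $m\to\infty$.
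- **Sensitivity** [20, Theorem 10.5]. Suppose two linear programs have optimal solutions and differ only in their right-hand sides $b,b'$. Each optimal solution of one is within $C\|b-b'\|$ of an optimal solution of the other, where $C$ depends only on the constraint matrix.

## 4. Linear relaxations through cutting planes

### 4.1. A sufficient condition for membership

For $Q>1$ and $B\in\mathcal S^m$ with zero diagonal, define $Y_Q(B)\in\mathcal S^m$ by
$$Y_Q(B)_{uu}=\frac1Q,\qquad Y_Q(B)_{uv}=\frac{1+B_{uv}}{Q^2}\quad(u\ne v).$$
We want to realize this matrix as $\mathbb E\,xx^t$ for a random binary vector $x$ with few ones. We first draw an independent random vector $y$, and then select elements with probabilities that respond to $y$.

Fix $\gamma=2^{-302}$. Let $\mathcal D_Q$ be the set of $m\times m$ matrices $G$, not necessarily symmetric, with zero diagonal and
$$|G|_\infty\le\tfrac12,\qquad\|G\|\le Q^{0.51},\qquad\sum_vG_{uv}^2\le\gamma Q\ln Q\quad\text{for all }u.$$
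In this subsection $Q$ exceeds a sufficiently large absolute constant. Terms $o(1)$ tend to 0 as $Q\to\infty$, uniformly in all other data. Let $y_1,\dots,y_m$ be independent Bernoulli variables of mean $1/Q$, and put $\eta_v=Qy_v-1$.

**Lemma 1.** For each $G\in\mathcal D_Q$ there are random variables $W_u=L_u(y)\theta_u$, where $L_u>0$ and $\theta\geq 0$ is independent of $y$, with the following properties.

(a) $\mathbb EW_u=1$ and $W_u\le Q^{0.1}$. Changing one coordinate of $y$ multiplies $L_u$ by at most 2.

(b) The matrix $(\mathbb E\,W_u\eta_v)_{u,v}$ is within $1/Q$ of $(1-1/Q)G$ in operator norm.

(c) $\|\operatorname{Cov}W\|\le Q^{0.2}$, and $|\operatorname{Cov}(W_u,W_v)|\le3$ for $u\ne v$.

*Proof.* Start with
$$K_u=\prod_v\big(1+G_{uv}(y_v-1/Q)\big).$$
Then $\mathbb EK_u=1$ and $\mathbb EK_u\eta_v=(1-1/Q)G_{uv}$. Moreover,
$$\operatorname{Cov}(K_u,K_v)=\sum_{\emptyset\ne I\subseteq[m]}\ \prod_{i\in I}\operatorname{Var}(y_i)G_{ui}G_{vi}.$$
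Put $\Sigma=GG^t/Q$. Expanding the entrywise powers of $\Sigma$ into positive semidefinite rank-one terms shows that $\operatorname{Cov}K\preceq\sum_{j\ge1}\Sigma^{\circ j}/j!$. Since $\|\Sigma\|\le Q^{0.02}$ and $\Sigma_{uu}\le\gamma\ln Q$, Schur's bound gives
$$\|\operatorname{Cov}K\|\le Q^{0.02+\gamma}.$$

We next truncate $K_u$ at $T=Q^{0.03}$. The binomial theorem gives $\mathbb EK_u^j\le\prod_v(1+2^jG_{uv}^2/Q)$. Hence $\mathbb EK_u^{302}\le Q$, and
$$\mathbb E[K_u^2\mathbf 1_{K_u>T}]\le QT^{-300}=Q^{-8}.$$
On binary vectors, $K_u=K_u(0)\exp((Hy)_u)$, where
$$H_{uv}=\ln\frac{1+G_{uv}(1-1/Q)}{1-G_{uv}/Q}\in[-\ln2,\ln2].$$
The inequality $|\ln(1+t)-t|\le t^2$ for $|t|\le\frac12$ yields $|H_{uv}-G_{uv}|\le G_{uv}^2$. Therefore $\|H\|\le\|G\|+\|G\|^2\le Q^2$.

Let $R_u=(K_u-T)_+$. For $a\ge0$, the exponential formula extends $\sum_ua_uR_u$ to a convex function of $y\in\mathbb R^m$, with subgradient $g=H^t(a_uK_u\mathbf 1_{K_u>T})_u$. Resampling $y_v$ lowers this function by at most $|g_v|$. By Efron–Stein, its variance is at most $\mathbb E\|g\|^2\le Q^{-4}\|a\|^2$. Splitting a general $a$ into positive and negative parts gives $\|\operatorname{Cov}R\|\le2Q^{-4}$.

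Set
$$L_u=K_u-R_u+\mathbb ER_u=\min(K_u,T)+\mathbb ER_u,\qquad \Gamma=\operatorname{Cov}L.$$
Then $\mathbb EL_u=1$, $0<L_u\le T+1$ and $\|\Gamma\|\le T$. Changing one coordinate of $y$ multiplies $L_u$ by at most 2. Since $\operatorname{Cov}\eta=(Q-1)I$, Cauchy–Schwarz gives $\|\operatorname{Cov}(R,\eta)\|\le\sqrt{2Q^{-3}}\le1/Q$. Thus (b) holds with $L$ in place of $W$.

It remains to remove the large entries of $\Gamma$. Join distinct $u,v$ by an edge when $\Gamma_{uv}>1$. All degrees are at most $\|\Gamma\|^2\le T^2$. Let $\mathcal N_u$ be the closed neighborhood of $u$. As in the usual proof of the Caro–Wei bound, order $[m]$ uniformly at random, independently of $y$. Put $\theta_u=|\mathcal N_u|$ if $u$ comes first in $\mathcal N_u$, and $\theta_u=0$ otherwise. Then $\mathbb E\theta_u=1$ and $\theta_u\le T^2+1$, which proves (a) and (b).

For adjacent $u,v$ we have $\theta_u\theta_v=0$. For distinct nonadjacent $u,v$, conditioning on the first element of $\mathcal N_u\cup\mathcal N_v$ gives
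$$\mathbb E\theta_u\theta_v=\frac{|\mathcal N_u|+|\mathcal N_v|}{|\mathcal N_u\cup\mathcal N_v|}\le2.$$
So $\operatorname{Cov}(W_u,W_v)=(1+\Gamma_{uv})\mathbb E\theta_u\theta_v-1$ lies in $[-1,3]$ for $u\ne v$. It equals $\Gamma_{uv}$ unless the two neighborhoods meet, which happens for at most $(T^2+1)^2$ entries in each row. Also $\operatorname{Var}W_u\le Q^{0.1}$. Consequently
$$\|\operatorname{Cov}W\|\le T+(T^2+1)^2(T+3)+Q^{0.1}\le Q^{0.2}.\qquad\square$$

**Lemma 2.** If $s=m/Q\ge10\ln Q$ and $G\in\mathcal D_Q$, then $Y_Q\big((G+G^t)/100\big)\in U^m_{\le5s}$.

*Proof.* Describe $Y\in\mathcal S^m$ by the affine coordinates $(z,B)$, where $B$ has zero diagonal and
$$z_u=QY_{uu}-1,\qquad B_{uv}=Q^2Y_{uv}-QY_{uu}-QY_{vv}+1\quad(u\neq v).$$
If $Y=\mathbb E\,xx^t$ with $x$ binary, and $\zeta_u=Qx_u-1$, these coordinates are $\mathbb E\zeta_u$ and $\mathbb E\zeta_u\zeta_v$. Let $\mathcal C$ be $U^m_{\le5s}$ in these coordinates, and let
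$$\mathcal B=\{(z,(G+G^t)/2):\|z\|\le1,\ G\in\mathcal D_Q\}.$$
This is the unit ball of a norm. Once $\gamma\ln Q\ge1$, it satisfies
$$\|(z,B)\|_{\mathcal B}\le\max\{\|z\|,\ 2|B|_\infty,\ \|B\|/\sqrt Q\}.\tag{3}$$

Fix a point $(z,(G+G^t)/2)$ of $\mathcal B$. Put $p=1/20$ and $\beta=2p(1-p)=0.095$. We consider two distributions for $x$.

In the first, we take $W$ from Lemma 1. Given $(y,\theta)$, the $x_u$ are independent Bernoulli variables with means $(1-p)y_u+pW_u/Q$. The conditional mean of $\zeta_u$ is $(1-p)\eta_u+p(W_u-1)$. Hence $\mathbb E\zeta_u=0$ and, for $u\neq v$,
$$\mathbb E\zeta_u\zeta_v=p(1-p)(\mathbb EW_u\eta_v+\mathbb EW_v\eta_u)+p^2\operatorname{Cov}(W_u,W_v).$$
By Lemma 1 and (3), the coordinates are within $6p^2+o(1)$ of $\beta(0,(G+G^t)/2)$ in the norm $\|\cdot\|_{\mathcal B}$.

In the second, the $x_u$ are independent with means $(1+\beta z_u)/Q$. The coordinates are $\beta z_u$ and $\beta^2z_uz_v$. By (3), they are within $\beta^2$ of $\beta(z,0)$.

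We claim that, for both distributions and all $I\subseteq[m]$ of size 1 or 2,
$$Q^{|I|}\,\mathbb E\Big[\mathbf 1_{|x|>5s}\prod_{u\in I}x_u\Big]\le\frac{5Q^{0.4}}m.\tag{4}$$
Note that $e^{-s}\le Q^{-4}/m$. For the second distribution, $\mathbb E2^{|x|}\le e^{2s}$. Thus $\Pr(|x|>5s)\le e^{-s}$, and (4) follows.

For the first distribution, let $Z=\sum_uW_u/Q$. It has mean $s$ and variance at most $sQ^{-0.8}$, so $\Pr(Z>2s)\le Q^{0.2}/m$. By Lemma 1(a), the same bound holds for the probability that $Z>8s$, conditional on at most two specified coordinates of $y$ being 1. The conditional mean of $x_u$ is at most $y_u+Q^{-0.9}$. Expanding the product gives
$$\mathbb E\Big[\mathbf 1_{Z>8s}\prod_{u\in I}x_u\Big]\le4Q^{-0.9|I|}\,\frac{Q^{0.2}}m.$$
Finally, $\mathbb E[2^{|x|}\mid y,\theta]\le e^{|y|+pZ}$ and $\mathbb Ee^{|y|}\le e^{(e-1)s}$. Therefore
$$\Pr(|x|>5s,\ Z\le8s)\le2^{-5s}e^{(e-1+0.4)s}\le e^{-s}.$$
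This proves (4).

Now replace $x$ by 0 whenever $|x|>5s$. By (4), each coordinate changes by at most $15Q^{0.4}/m$. By (3) and $m\ge Q$, the total change has norm $o(1)$. The average of the two modified distributions gives a point of $\mathcal C$. Its distance from $\frac\beta2(z,(G+G^t)/2)$ is at most $3p^2+\beta^2/2+o(1)\le0.02$.

We have shown that $0.0475\,\mathcal B\subseteq\mathcal C+0.02\,\mathcal B$. Subtracting support functions gives $0.0275\,\mathcal B\subseteq\mathcal C$. In particular, $(0,(G+G^t)/100)\in\mathcal C$. $\square$

The next step replaces the condition on every row by a Frobenius condition. It is a variant of the splitting into rows and columns behind Littlewood's $4/3$ inequality [16].

**Proposition 1.** Let $\gamma_0=10^{-4}\gamma$. There is an absolute constant $Q_0\geq 2$ with the following property. Suppose that $Q\ge Q_0$, that $m\ge10Q\ln Q$, and that $B\in\mathcal S^m$ has zero diagonal and satisfies
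$$|B|_\infty\le\frac1{200},\qquad\|B\|\le\frac{Q^{0.51}}{150},\qquad|B|_\infty\|B\|_F\le\gamma_0Q\ln Q.$$
Then $Y_Q(B)\in U^m_{\le5m/Q}$.

*Proof.* The case $B=0$ is contained in Lemma 2. Otherwise put $\Phi=|B|_\infty\|B\|_F$. Let $E$ index the rows of squared norm greater than $\Phi$, and let $D$ index the other rows. Then $|E|\le\|B\|_F^2/\Phi=\Phi/|B|_\infty^2$. So each row of $B_{EE}$ has squared norm at most $\Phi$. Set
$$G=50\begin{pmatrix}B_{DD}&2B_{DE}\\0&B_{EE}\end{pmatrix}.$$
Its rows have squared norm at most $10^4\Phi$, while $|G|_\infty\le\frac12$ and $\|G\|\le150\|B\|$. Hence $G\in\mathcal D_Q$. Since $G+G^t=100B$, Lemma 2 applies. $\square$

### 4.2. The lower bound

We construct many points that are far from $U^n_k$. The average of any subfamily that is not too small will lie in $U^n_k$, so one valid inequality can remove only a few of these points.

**Lemma 3.** Let $Q\ge2$, $s=m/Q\ge1$ and $\lambda=24\sqrt{\ln Q/s}$. Let $A\in\mathcal S^m$ have zero diagonal and independent centered entries above it, each confined to an interval of length 2. With probability at least $1-e^{-s}$,
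$$|\xi^tA\xi|\le\lambda(s^2+|\xi|^2)\quad\text{for all }\xi\in[0,1]^m.\tag{5}$$

*Proof.* Let $j=\lceil s\rceil\le2s$. There are at most $(eQ)^j\le Q^{3j}$ subsets of size at most $j$. For two such sets $I,I'$, Hoeffding's inequality gives
$$\Pr\big(|1_I^tA1_{I'}|>6\sqrt{j^3\ln Q}\big)\le2Q^{-9j}.$$
The probability that this event occurs for some pair is at most $2Q^{-3j}\le e^{-s}$. Every $\xi\in[0,1]^m$ is $\max(1,|\xi|/j)$ times a convex combination of such vectors $1_I$. So, outside these events, $|\xi^tA\xi|\le6\sqrt{\ln Q/j}\,\max(j,|\xi|)^2$, which implies (5). $\square$

We now fix the constants. Put $\delta=\gamma_0/480^2$. Choose $Q_1\ge Q_0$ such that $1440\sqrt{Q\ln Q}\le Q^{0.51}/150$ for all $Q\ge Q_1$, and put $c_1=(20Q_1)^{-4}$. Given $n,k,\varepsilon$, let
$$\kappa=\min\{k,\ \varepsilon^{-2}\ln q\}.$$
Assume that $\kappa\ge C_0\ln q$, where the absolute constant $C_0$ is large compared with the preceding ones. Define
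$$Q=\max(q,Q_1),\qquad m=\lfloor c_1q\kappa\rfloor,\qquad s=\frac mQ,\qquad b=\Big\lfloor\frac n{20m}\Big\rfloor\ge1.$$
Since $2/Q_1\le q/Q\le1$,
$$\frac{c_1\kappa}{Q_1}\le s\le c_1\kappa,\qquad\frac k{20Q_1}\le bs\le\frac k{20}.\tag{6}$$
In particular, the choice of $C_0$ makes $s/\ln Q$ as large as we need.

Take $\lambda$ from Lemma 3 and put $\alpha=20\lambda$. Call an $m\times m$ sign matrix $A$ *good* if it satisfies (5) and $\|A\|\le3\sqrt m$. At least half of all sign matrices are good. For good $A$,
$$\alpha\le\frac1{200},\qquad\|\alpha A\|\le\frac{Q^{0.51}}{150},\qquad\alpha^2m=\frac{\gamma_0}\delta Q\ln Q.\tag{7}$$

Choose disjoint sets $V_1,\dots,V_m\subseteq[n]$ of size $b$. Let $V$ be their union and $V_0=[n]\setminus V$, so that $|V_0|\ge k$. For a symmetric matrix $Z$ indexed by $V$ and for $2\le j\le k$, let $\Pi_j(Z)$ be the matrix $X\in\mathcal S^n$ that extends $Z$, is invariant under permutations of $V_0$, and satisfies
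$$\operatorname{tr}X=j,\qquad X\mathbf 1=j\operatorname{diag}X.\tag{8}$$
These equations determine, in turn, the entries on $V\times V_0$, the diagonal on $V_0$, and the remaining entries. So $\Pi_j$ is well defined and affine. Uniqueness gives
$$\Pi_j(U^{bm}_{\le j})\subseteq U^n_j,\qquad\mathcal M^{k,r}(\Pi_r(Z))=\Pi_k(\mathcal M^{k,r}(Z)).\tag{9}$$
For the first relation, complete a subset of $V$ to size $j$ with uniformly random elements of $V_0$. For the second, note that $\mathcal M^{k,r}$ turns (8) for $j=r$ into (8) for $j=k$.

Our points are
$$X^A=\Pi_k\big(\tfrac12Y_Q(\alpha A)\otimes J_b\big),$$
where the Kronecker product copies entry $(u,v)$ onto $V_u\times V_v$. This formula is affine in $A$, and it makes sense for every symmetric $A$ with zero diagonal.

**Lemma 4.** If $A$ is good, then $\|X^A-X\|_1>\varepsilon k^2$ for every $X\in U^n$.

*Proof.* Let $w=(A-\lambda J)\otimes J_b$, extended by zeros. For $S\subseteq[n]$, put $\xi_u=|S\cap V_u|/b$. By (5),
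$$\langle w,1_S1_S^t\rangle=b^2(\xi^tA\xi-\lambda|\xi|^2)\le\lambda b^2s^2.$$
Applying (5) to $\xi=\mathbf 1/Q$ gives
$$\langle A,Y_Q(\alpha A)\rangle=\frac{\mathbf 1^tA\mathbf 1+\alpha m(m-1)}{Q^2}\ge\Big(\frac\alpha2-2\lambda\Big)s^2=8\lambda s^2.$$
Also $\langle J,Y_Q(\alpha A)\rangle\le s+(1+\alpha)s^2\le3s^2$. Hence $\langle w,X^A\rangle\ge\frac52\lambda b^2s^2$. Since $|w|_\infty\le\frac32$, the distance from $X^A$ to $U^n$ is at least $\lambda b^2s^2$. By (6), $\lambda\ge24\varepsilon/\sqrt{c_1}$ and $b^2s^2\ge\sqrt{c_1}\,k^2$. $\square$

**Lemma 5.** Let $A$ be good, $X=X^A$ and $d=\operatorname{diag}X$. Then $X\in\mathcal R^n_{k,r}$ for $2\le r\le10\delta s$. Moreover, $X\succeq dd^t$ and $0\le X_{ij}\le1$ for all $i,j$.

*Proof.* By (1), it suffices to prove membership for $r=1+\lfloor\delta(k-1)/b\rfloor$, which is at least $10\delta s$ by (6). Put $\rho=(r-1)/(k-1)$, so that $\delta/2\le b\rho\le\delta$. Define
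$$\mu_2=\binom b2\rho^2,\qquad\mu_1=b\rho-2\mu_2\ge0,\qquad\mu=\mu_1+\mu_2\in[\delta/4,\delta].$$
By (7), and because $s/\ln Q$ is large, Proposition 1 applies to $B=\alpha A$ with $Q/\mu$ in place of $Q$. It gives a random binary vector $x$ with $|x|\le5s\mu$ and $\mathbb E\,xx^t=Y_{Q/\mu}(\alpha A)$.

Independently for each $u$ with $x_u=1$, choose $j\in\{1,2\}$ with probability $\mu_j/\mu$, and then choose a uniform $j$-subset of $V_u$. The union $S$ of these subsets has size at most $10sb\rho\le r$. The matrix $Z=\mathbb E\,1_S1_S^t$ has diagonal entries $\rho/Q$. Its other entries are $\rho^2/Q$ inside a class $V_u$, and $\rho^2(1+\alpha A_{uv})/Q^2$ between $V_u$ and $V_v$.

Let $\omega=r/(2k\rho)$, which is at most 1. Then $\omega Z\in U^{bm}_{\le r}$ and $\mathcal M^{k,r}(\omega Z)=\frac12Y_Q(\alpha A)\otimes J_b$. By (1) and (9), $X\in\mathcal R^n_{k,r}$. In particular, $X$ has nonnegative entries.

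Next let $C=X-dd^t$. By (7),
$$Y_Q(\alpha A)-J/Q^2=Q^{-2}((Q-1)I+\alpha A)\succeq0,$$
so the $V\times V$ block of $C$ is positive semidefinite. By (8), $C\mathbf 1=0$. Hence $C$ is positive semidefinite on the invariant subspace of vectors that are constant on $V_0$. On the orthogonal complement, $C$ acts as the scalar $X_{ii}-X_{ij}$, where $i\ne j$ lie in $V_0$. This scalar is nonnegative, because (8) gives $(|V_0|-1)X_{ij}\le(k-1)X_{ii}$. Thus $C\succeq0$. It follows that $X_{ii}\le1$ and $X\succeq0$, so all entries are at most 1. $\square$

**Proposition 2.** Fix an inequality valid for $U^n_k$. The good matrices $A$ for which $X^A$ violates it form less than a fraction $e^{-\delta^2m^2/4}$ of all sign matrices.

*Proof.* Suppose otherwise, and let $\bar A$ be the average of these matrices. Put $\varphi=\sum_{u<v}\bar A_{uv}^2$. Apply Jensen's inequality on this family, and then compare with a uniform sign matrix $A$:
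$$e^\varphi\le e^{\delta^2m^2/4}\,\mathbb E\exp\Big(\sum_{u<v}\bar A_{uv}A_{uv}\Big)\le e^{\delta^2m^2/4+\varphi/2}.$$
Hence $\|\bar A\|_F\le\delta m$. By (7) and convexity of the operator norm, $B=\alpha\bar A$ satisfies the hypotheses of Proposition 1. Since $5bs\le k$, we get $\frac12Y_Q(\alpha\bar A)\otimes J_b\in U^{bm}_{\le k}$. By (9), $X^{\bar A}\in U^n_k$. But $X^{\bar A}$ is an average of points that violate the inequality, a contradiction. $\square$

**Theorem 1.** There are absolute constants $c,C_0>0$ with the following property. Let $k\le n/2$ and $\varepsilon>0$, and suppose that $\kappa=\min\{k,\varepsilon^{-2}\ln q\}\ge C_0\ln q$. Let $P\supseteq U^n_k$ be a polyhedron in $\mathcal S^n$ defined by at most $\exp(cq^2\kappa^2)$ inequalities. Then $P$ contains a matrix $X$ such that:

1. $X\in\mathcal R^n_{k,r}$ for all $2\le r\le c\kappa$;
2. $X\succeq\operatorname{diag}(X)\operatorname{diag}(X)^t$ and $0\le X_{ij}\le1$;
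3. the $\ell_1$-distance from $X$ to $U^n$, and hence to $U^n_k$, exceeds $\varepsilon k^2$.

*Proof.* Take $c=\min\{\delta^2c_1^2/32,\ 10\delta c_1/Q_1\}$. For large $C_0$ we have $\exp(cq^2\kappa^2)\le\frac12e^{\delta^2m^2/4}$. By Proposition 2, some good $A$ has $X^A\in P$. Lemmas 4 and 5, together with (6), give the three properties. $\square$

In particular, let $k\ge C_0\ln q$ and take $\varepsilon=\sqrt{\ln q/k}$. Any $e^{cn^2}$ cuts leave a distance greater than $k^{3/2}\sqrt{\ln q}$, even at levels up to $ck$. For large $n$ this covers all triangle, clique, cut, star and tree inequalities together, since there are only $2^{O(n\ln n)}$ of them.

### 4.3. The upper bound

Let $P_0=\mathcal R^n_{k,2}$. It consists of the entrywise nonnegative matrices satisfying (8) with $j=k$, so it is defined by $O(n^2)$ inequalities. Write $h(w)=\max_{X\in U^n_k}\langle w,X\rangle$. Call $X\in P_0$ *far* if its distance to $U^n_k$ exceeds $\varepsilon k^2$. By duality, each far point has a symmetric matrix $w$ with
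$$|w|_\infty\le1,\qquad\langle w,X\rangle>h(w)+\varepsilon k^2.\tag{10}$$

**Proposition 3.** For all $\varepsilon>0$,
$$\ln N(n,k,\varepsilon)=O\Big(n^2\ln\big(2+\varepsilon^{-1}\sqrt{\ln q/k}\big)\Big).$$

*Proof.* Let $X,w$ satisfy (10). Round the entries $w_{ij}$, $i\le j$, independently and without bias to adjacent multiples of $1/L$. Call the resulting symmetric matrix $\tilde w$. Apply Lemma 3, with $m=n$ and $Q=q$, to the off-diagonal part of $L(\tilde w-w)$. This gives
$$\mathbb Eh(\tilde w-w)\le\big(48\sqrt{\ln q/k}+e^{-k}+1/k\big)k^2/L.$$
The right-hand side is at most $\varepsilon k^2$ for some integer $L=O(1+\varepsilon^{-1}\sqrt{\ln q/k})$. Some outcome then satisfies $\langle\tilde w,X\rangle>h(\tilde w)$. So it suffices to add to $P_0$ the at most $(2L+1)^{n^2}$ inequalities $\langle\tilde w,X\rangle\le h(\tilde w)$. $\square$

For larger $\varepsilon$ we use cuts supported on a random sample. Fix a symmetric $w$ with $|w|_\infty\le1$. For a probability vector $\nu$, put
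$$\operatorname{val}(\nu)=\max\{p^twp:\ 0\le p\le q\nu,\ |p|=1\}.$$
Let $\nu_m$ be the empirical distribution of independent uniform elements $i_1,\dots,i_m$ of $[n]$. We need a sampling estimate of the kind in [13, 1], with a square-root rate, so we include a proof. Its last step combines Maurey's empirical method with chaining, as in [19].

**Lemma 6.** If $s=m/q\ge1$, then
$$\mathbb E\operatorname{val}(\nu_m)\le\frac{h(w)}{k^2}+\frac2k+O\Big(\frac{\min\{\ln^2m,\ q\}}{\sqrt s}\Big).$$

*Proof.* The function $\xi^t(w+2I)\xi$ is convex in every direction $e_i-e_j$. Its maximum on $\{\xi\in[0,1]^n:|\xi|=k\}$ is therefore attained at a binary point. Hence the value of the uniform distribution is at most $h(w)/k^2+2/k$. By the law of large numbers and continuity of $\operatorname{val}$, this value is the limit of $\mathbb E\operatorname{val}(\nu_m)$. It suffices to prove
$$\mathbb E\operatorname{val}(\nu_m)-\mathbb E\operatorname{val}(\nu_{2m})\le O\big(\min\{\ln^2m,q\}/\sqrt s\big),\tag{11}$$
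and then to sum over $m,2m,4m,\dots$.

Condition on a sample of size $2m$, and replace $w$ by $(w_{i_ai_b})_{a,b\le2m}$. Let $\sigma_1,\dots,\sigma_m$ be independent uniform signs, and put $\sigma_{a+m}=-\sigma_a$. Set $\mu_t=(\mathbf 1+t\sigma)/(2m)$ for $0\le t\le1$. The left side of (11) is the expectation of $\operatorname{val}(\mu_1)-\operatorname{val}(\mu_0)$.

Let $\mathcal F$ be the set of vectors $(wp-\tau\mathbf 1)_+$ with at most $4s$ nonzero entries, where $\tau\in[-1,1]$ and $p$ is a probability vector with entries at most $1/s$. This set does not depend on $\sigma$. We claim that
$$\operatorname{val}(\mu_1)-\operatorname{val}(\mu_0)\le\frac1s\sup_{g\in\mathcal F}\langle\sigma,g\rangle.\tag{12}$$

Let $0\le t'<t\le1$ and $\Delta=t-t'$. Let $p$ attain $\operatorname{val}(\mu_t)$, and put $f=wp$. By first-order optimality, $p$ maximizes $\langle f,\cdot\rangle$ over the feasible set for $\mu_t$. By sensitivity, the same linear function has a maximizer $p'$ for $\mu_{t'}$ with $\|p-p'\|=O_{m,q}(\Delta)$. Linear programming duality gives
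$$\langle f,p'\rangle=\min_\tau\big\{\tau+q\langle\mu_{t'},(f-\tau\mathbf 1)_+\rangle\big\}.$$
Take a minimizer $\tau\in[-1,1]$. Using the same $\tau$ to bound $\langle f,p\rangle$ from above, we obtain
$$\operatorname{val}(\mu_t)-\operatorname{val}(\mu_{t'})\le2\langle f,p-p'\rangle+O_{m,q}(\Delta^2)\le\frac\Delta s\langle\sigma,(f-\tau\mathbf 1)_+\rangle+O_{m,q}(\Delta^2).$$

Optimality of $\tau$ gives $\mu_{t'}\{a:f_a>\tau\}\le1/q$. So at most $2s$ indices have both $f_a>\tau$ and $\sigma_a=1$. As long as more than $4s$ indices have $f_a>\tau$, raising $\tau$ therefore increases $\langle\sigma,(f-\tau\mathbf 1)_+\rangle$. This inner product is thus at most the supremum in (12). Summing over finer and finer partitions of $[0,1]$ proves (12).

We bound the expected supremum in two ways. First, drop the support condition and apply contraction to each half of the coordinates. Since $\|p\|\le s^{-1/2}$, Cauchy–Schwarz gives the bound $2(\sqrt{2m^2/s}+\sqrt m)=O(q\sqrt s)$.

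Second, let $0<u\le2$. Sampling columns according to $p$, and applying Hoeffding's inequality, shows that $wp$ is within $u/4$ in sup norm of an average of $O(u^{-2}\ln m)$ columns of $w$. After also rounding $\tau$, we can partition $\mathcal F$ into $\exp(O(u^{-2}\ln^2m))$ parts of sup-norm diameter at most $u$. Two members of one part differ in at most $8s$ coordinates. Their Euclidean distance is at most $u\sqrt{8s}$, and their $\ell_1$-distance is at most $8su$.

Choose representatives of the parts at the scales $u=2,1,\frac12,\dots$, starting with the single representative 0 and stopping once $u\le s^{-1/2}$. Write each $g\in\mathcal F$ as the telescoping sum of its representatives, plus a remainder of $\ell_1$-norm $O(\sqrt s)$. The differences at scale $u$ take $\exp(O(u^{-2}\ln^2m))$ values, each of norm $O(u\sqrt s)$. By Hoeffding's inequality, their largest inner product with $\sigma$ has expectation $O(\sqrt s\ln m)$. There are $O(\ln m)$ scales, so the expected supremum is $O(\sqrt s\ln^2m)$. This proves (11). $\square$

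**Theorem 2.** For $2\le k\le n/2$ and $0<\varepsilon\le1$,
$$\ln N(n,k,\varepsilon)=O\big(\ln n+q^2\varepsilon^{-4}\min\{\ln^8(q/\varepsilon),\ q^4\}\big).$$

*Proof.* Let $\Lambda=\min\{\ln^2(q/\varepsilon),q\}$, $m=\lceil Kq\varepsilon^{-2}\Lambda^2\rceil$ and $s=m/q$, where $K$ is a large absolute constant. We show that $\ln N=O(\ln n+m^2)$. If $m>n$, this follows from Proposition 3, because $\varepsilon^{-2}\ln q/k=O(m/n)$. So assume that $m\le n$, and hence $s\le k$.

For a sample $i_1,\dots,i_m$ and an $m\times m$ sign matrix $A$, put $Y=(X_{i_ai_b})_{a,b\le m}$ and
$$\psi(Y)=\langle A,Y\rangle-(1+\sqrt s)\big(\langle J,Y\rangle-2s\operatorname{tr}Y+s^2\big).$$
The linear inequality
$$\psi(Y)\le\psi^*:=\max_{x\in\{0,1\}^m}\psi(xx^t)\tag{13}$$
is valid for $U^n_k$.

Let $X$ be far, with $w$ as in (10). Draw the sample at random. Then draw the signs $A_{ab}$, $a<b$, independently with means $w_{i_ai_b}$. Since $X\in P_0$, we have $\mathbb E\operatorname{tr}Y=s$ and $\mathbb E\langle J,Y\rangle\le s^2+s$. Also $\mathbb E\langle A,Y\rangle=m(m-1)\langle w,X\rangle/n^2$. Therefore
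$$\mathbb E\psi(Y)\ge s^2\langle w,X\rangle/k^2-O(s^{3/2}).$$

A binary vector $x$ is at $\ell_1$-distance $\Delta=\big||x|-s\big|$ from some $\xi\in[0,1]^m$ with $|\xi|=s$. For this $\xi$,
$$\psi(xx^t)\le\xi^tA\xi+2s\Delta-\sqrt s\,\Delta^2\le\xi^tA\xi+s^{3/2}.$$
Let $A'$ be $A$ minus its mean given the sample. Then $\xi^tA\xi\le s^2\operatorname{val}(\nu_m)+s+\xi^tA'\xi$. Lemma 3, applied to $A'$ with $Q=q$, and Lemma 6 now give
$$\mathbb E\psi^*\le s^2h(w)/k^2+O\big(s^{3/2}\min\{\ln^2m,q\}\big).$$
The error terms are $O(\varepsilon s^2K^{-1/2}\ln^2K)$. For large $K$, the expected violation of (13) is thus at least $\varepsilon s^2/2\ge2$.

The violation never exceeds $n^{O(1)}$. So, with probability at least $n^{-O(1)}$, the sample admits a sign matrix for which $X$ violates (13) by at least 1. The left side of (13) is $n^{O(1)}$-Lipschitz in $X$. Take a net of the far points, itself consisting of far points, that is fine enough to change every such left side by less than 1. It can be chosen with $\exp(O(n^2\ln n))$ elements.

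By a union bound, some list of $n^{O(1)}$ samples contains a suitable sample for every point of the net. Add (13) to $P_0$ for each listed sample and each sign matrix. These $n^{O(1)}2^{m^2}$ inequalities cut off every far point. $\square$

**Corollary 1.** There is an absolute constant $\varepsilon_0>0$ such that the following statements hold.

(a) The bounds (2) hold for $\sqrt{\ln q/k}\le\varepsilon\le\varepsilon_0$. For bounded $q$, they give $\ln N=\Theta(\ln n+\varepsilon^{-4})$.

(b) If $\varepsilon=\sqrt{\ln q/k}\le\varepsilon_0$, then $\ln N=\Theta(n^2)$.

(c) For $n^{-1/2}\le\varepsilon\le\varepsilon_0$, the least number of inequalities defining a relaxation of $U^n$ in $\mathcal S^n$ within distance $\varepsilon n^2$ is $\exp(\Theta(\ln n+\varepsilon^{-4}))$.

*Proof.* A nonempty bounded polyhedron in $\mathcal S^n$ needs more than $n$ inequalities. Parts (a) and (b) follow from this fact, Theorems 1 and 2, and Proposition 3.

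For the lower bound in (c), apply Theorem 1 with $k=\lfloor n/2\rfloor$ and with $9\varepsilon$ in place of $\varepsilon$. For the upper bound, take the polyhedron that Theorem 2 gives for $U_n^{2n}$. Pull it back along the affine map $\mathcal S^n\to\mathcal S^{2n}$ induced by $x\mapsto(x,\mathbf 1-x)$. This map sends $U^n$ into $U_n^{2n}$ and keeps $X$ as the upper left block. The upper left block of any point of $U_n^{2n}$ lies in $U^n$, so the distance bound is preserved. $\square$

## 5. Concluding remarks

The constants in Theorem 1 have not been optimized and are far from practical, so the result is asymptotic. Three cases are not fully settled. For unbounded $q$, the two sides of (2) can differ by a polylogarithmic factor. For $\varepsilon$ well below $\sqrt{\ln q/k}$, Theorem 1 and Proposition 3 differ by a logarithmic factor in the exponent. For $k<C_0\ln q$, Theorem 1 does not apply. It would also be useful to know how many cuts are needed on top of $\mathcal R^n_{k,r}$ when $r$ is much larger than $\varepsilon^{-2}\ln q$.
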